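# On a direct proof of the exponential value of labelled examples in semi-supervised multi-class classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ortigosa-Hernández, Inza and Lozano [1] studied semi-supervised classification with $K$ equiprobable classes, $l$ labelled examples and unlimited unlabelled data. Their main error bound says that the optimal probability of error exceeds the Bayes error by at most $2\exp\{-l\lambda^2/(2K)\}$, where $\lambda$ measures the separation of the classes. Their proof imports a risk bound for a voting procedure and transfers it through an optimality theorem. We prove the same inequality in three short steps, using only the Cauchy–Schwarz inequality and a sum over permutations. The proof applies directly to their maximum likelihood procedure. As an independent complement, we show that the bound on the optimal error remains true when $\lambda$ is replaced by $K\lambda$.

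**Keywords:** semi-supervised learning, multi-class classification, probability of error, Bhattacharyya coefficient.

## 1 Introduction

Semi-supervised learning is used when observations are cheap and their labels are not. If the observations follow an identifiable mixture with one component per class, unlimited unlabelled data reveal the components. The labelled examples then serve only to name them. For two classes, Castelli and Cover [2] showed that the cost of naming them wrongly vanishes exponentially in the number of labelled examples.

The multi-class counterpart is Theorem 7 of [1], which we take as the main theorem of that report because its conclusion of exponential convergence for overlapping classes rests on it. The proof given there is indirect, and its probabilistic work is delegated to Chen and Li [3]. This paper contributes the following:

- A short, self-contained proof of that theorem, with the same constants and no additional hypothesis (Theorem 1). It needs no auxiliary classifier, optimality theorem or external concentration inequality.
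- A stronger bound for the optimal error, in which the factor $1/K$ is removed from the definition of $\lambda$ (Theorem 2). The first proof does not depend on it.

Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 contains the proofs, Section 5 compares them with the original argument, and Section 6 concludes.

## 2 Notation and framework

### 2.1 The model

Let $K\ge2$, and let $f_1,\dots,f_K$ be probability densities with respect to a common measure $d\mathbf x$. An example $(\mathbf x,c)$ has a label $c$ uniform on $\{1,\dots,K\}$ and, given $c$, an observation $\mathbf x$ with density $f_c$. The labelled set $\mathcal L=\{(\mathbf x^{(n)},c^{(n)})\}_{n=1}^l$ consists of $l$ independent examples. The instance to be classified is a further independent example.

The Bayes decision rule is $b(\mathbf x)=\arg\max_j f_j(\mathbf x)$, with ties broken by any fixed rule. Its probability of error is $e_B$. Define

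$$R_j=\Big\{\mathbf x: f_j(\mathbf x)>\max_{i\ne j}f_i(\mathbf x)\Big\},\qquad \gamma=\min_{i\ne j}\int_{R_j}(f_j-f_i)\,d\mathbf x,\qquad \lambda=\frac{\gamma}{K},\tag{1}$$

where the minimum runs over all ordered pairs of distinct indices. Then $0\le\gamma\le1$, and $\lambda$ is the constant of [1, eq. (18)].

### 2.2 The learning procedure

As in [1], identifiability and infinitely many unlabelled examples give the learner the $K$ densities in an unknown order. A learning procedure uses $\mathcal L$ to choose a permutation $\pi$ from components to labels, and it classifies $\mathbf x$ as $\pi(b(\mathbf x))$. For the analysis only, we index the components so that the correct permutation is the identity, $\mathrm{id}$.

The procedure $\mathrm{PC}_{\mathrm{SSL}}$ of [1] returns any permutation $\hat\pi$ that maximises the likelihood

$$L(\pi)=\prod_{n=1}^{l}\frac1K\, f_{\pi^{-1}(c^{(n)})}(\mathbf x^{(n)}).$$

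Note that $L(\mathrm{id})$ is the true density of $\mathcal L$.

We write $P_e^P(l,\infty)$ for the probability of error of $\mathrm{PC}_{\mathrm{SSL}}$. We write $P_e(l,\infty)$ for the infimum over all procedures, with the components presented in a uniformly random order. The procedures analysed below satisfy their bounds for every order of presentation, so those bounds also hold for $P_e(l,\infty)$.

## 3 Literature review

### 3.1 Labelling the components of a mixture

#### 3.1.1 Castelli and Cover [2]

With two classes, choosing the permutation is a likelihood ratio test. For equal priors, the exponent of the excess error is the Bhattacharyya distance $-\log\int\sqrt{f_1f_2}\,d\mathbf x$. Our proof uses the same quantity for $K$ classes.

#### 3.1.2 Chen and Li [3]; Ortigosa-Hernández, Inza and Lozano [1]

Chen and Li analyse Voting, which labels the regions $R_j$ by counting the labelled examples inside them. We know their result only as quoted in [1]: the excess risk of Voting is at most $2\exp\{-l\lambda^2/(2K)\}$. The authors of [1] rewrite this risk through their formula for the probability of error (their Lemma 1 and Theorem 5). They then appeal to the optimality of $\mathrm{PC}_{\mathrm{SSL}}$ (their Theorem 2).

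#### 3.1.3 Dan et al. [4]

These authors bound the probability that maximum likelihood or majority vote misses the permutation, and they allow a misspecified mixture. Their bounds have a prefactor $2K^2$ and depend on the smallest count in a class or region. For maximum likelihood, the exponent involves Fenchel–Legendre transforms and is not expressed through $\lambda$.

### 3.2 Origin of the techniques

#### 3.2.1 Kailath [5]; Cullina, Mittal and Kiyavash [6]

The tools of Theorem 1 are classical. Both the Bhattacharyya bound for a likelihood ratio test and its comparison with total variation can be found in [5]. The closest argument we know is in [6], where Bhattacharyya bounds are summed over matchings to align two databases. What we add is the observation that this method yields the theorem of [1], constants included, without examining the cycle structure of the permutations.

#### 3.2.2 Kearns and Mansour [7]

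Theorem 2 uses the square root of the Gini impurity as a potential. For two classes this is, up to a constant, the function $\sqrt{q(1-q)}$ used in [7] to analyse decision trees. Other multi-class potentials are studied in [8].

## 4 Probability of error with $K$ classes

### 4.1 The main bound

**Theorem 1. *(Upper bound of the error; Theorem 7 of [1])*** *For every $K\ge2$ and $l\ge0$,*

$$P_e(l,\infty)-e_B\;\le\;P_e^P(l,\infty)-e_B\;\le\;P(\hat\pi\ne\mathrm{id})\;\le\;2\exp\Big\{\frac{-l\lambda^2}{2K}\Big\}.$$

*Proof.* The first inequality holds by definition. The second holds because $\hat\pi=\mathrm{id}$ gives the Bayes rule. It remains to bound $p=P(\hat\pi\neq\mathrm{id})$.

**Two components.** Let $\rho_{ij}=\int\sqrt{f_if_j}\,d\mathbf x$, so that $\rho_{ii}=1$. For $i\ne j$, the function $f_j-f_i$ has total integral zero and integral at least $\gamma$ over $R_j$. By Cauchy–Schwarz,

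$$2\gamma\le\int|f_j-f_i|=\int\big|\sqrt{f_j}-\sqrt{f_i}\big|\big(\sqrt{f_j}+\sqrt{f_i}\big)\le\sqrt{(2-2\rho_{ij})(2+2\rho_{ij})}.$$

Hence $\rho_{ij}\le\sqrt{1-\gamma^2}\le1-\gamma^2/2$.

**One wrong permutation.** Fix $\pi\ne\mathrm{id}$. Whenever $\hat\pi=\pi$, the density of the sample satisfies $L(\mathrm{id})\le\sqrt{L(\mathrm{id})L(\pi)}$. The right-hand side is a product over the $l$ examples, so integrating it over all samples gives

$$P(\hat\pi=\pi)\le\Big(\frac1K\sum_{i=1}^K\rho_{i,\pi^{-1}(i)}\Big)^l\le\Big(1-\frac{\gamma^2}{K}\Big)^l\le e^{-lK\lambda^2}.\tag{2}$$

The middle inequality holds because $\pi$ moves at least two indices.

**All wrong permutations.** Put $t=\exp\{-l\lambda^2/(2K)\}$, so that the last term of (2) is $t^{2K^2}$. Since $K!\le K^K\le 2^{K^2}$,

$$p\le K!\,t^{2K^2}\le(2t)^{2K^2}.$$

As $p\le1$, we conclude that $p\le p^{1/(2K^2)}\le2t$. $\square$

**Corollary 1.** *The excess error of $\mathrm{PC}_{\mathrm{SSL}}$ is at most $(K!-1)e^{-lK\lambda^2}$. In particular, it vanishes exponentially in $l$ when $\lambda>0$.*

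*Proof.* Sum (2) over $\pi\ne\mathrm{id}$. $\square$

### 4.2 Removing the factor $1/K$ from $\lambda$

The theorem of [1] is now proved as stated. However, the discussion that follows it in [1] assigns the value $\lambda=1$ to disjoint components, whereas the displayed definition gives $\lambda=1/K$. It is therefore natural to ask whether the bound also holds with $\gamma$ in place of $\lambda$. For the optimal error, it does.

For $u,v\in[0,\infty)^K$, define

$$B(u,v)=\sum_{i\ne j}u_iv_j,\qquad G(v)=\sqrt{B(v,v)}.$$

The vector $(G(v),v)\in\mathbb R^{K+1}$ has Euclidean norm $\sum_iv_i$. Cauchy–Schwarz therefore gives $G(u)G(v)+\sum_iu_iv_i\le(\sum_iu_i)(\sum_iv_i)$, that is,

$$G(u)G(v)\le B(u,v).\tag{3}$$

This is a case of Aczél's reverse Cauchy–Schwarz inequality.

**Lemma 1. *(Effect of one observation)*** *Let $w\in[0,\infty)^K$ and $v(\mathbf x)=(w_1f_1(\mathbf x),\dots,w_Kf_K(\mathbf x))$. Then*

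$$\int G(v(\mathbf x))\,d\mathbf x\le\sqrt{1-\gamma^2}\;G(w).$$

*Proof.* Both sides vanish if $w$ has at most one non-zero entry. Otherwise, rescale so that $\sum_iw_i=1$. Then $G(w)>0$ and every $w_j<1$. Let

$$g_j=\frac{1}{1-w_j}\sum_{i\ne j}w_if_i,\qquad\text{so that}\qquad g_j=\sum_iw_if_i-w_j(f_j-g_j).$$

The density $g_j$ is a convex combination of the $f_i$ with $i\neq j$. Thus $f_j-g_j$ is non-negative on $\{b=j\}\supseteq R_j$, and its integral over $R_j$ is at least $\gamma$. Consequently,

$$\int g_{b(\mathbf x)}(\mathbf x)\,d\mathbf x=1-\sum_jw_j\int_{\{b=j\}}(f_j-g_j)\,d\mathbf x\le1-\gamma.\tag{4}$$

For $s\ge0$, set $u^{(j)}=w+sG(w)^2\mathbf e_j/(1-w_j)$, where $\mathbf e_j$ is the $j$-th unit vector. We have $B(\mathbf e_j,\mathbf e_j)=0$, $B(\mathbf e_j,w)=1-w_j$ and $B(\mathbf e_j,v(\mathbf x))=(1-w_j)g_j(\mathbf x)$. Applied to $u^{(j)}$ and $v(\mathbf x)$, inequality (3) therefore reads

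$$\sqrt{1+2s}\;G(w)\,G(v(\mathbf x))\le B(w,v(\mathbf x))+sG(w)^2g_j(\mathbf x).$$

Take $j=b(\mathbf x)$ and integrate. Using $\int v(\mathbf x)\,d\mathbf x=w$ and (4), we obtain

$$\int G(v(\mathbf x))\,d\mathbf x\le\frac{1+s(1-\gamma)}{\sqrt{1+2s}}\;G(w).$$

Choose $s=\gamma/(1-\gamma)$ if $\gamma<1$, and let $s\to\infty$ if $\gamma=1$. $\square$

**Theorem 2. *(Stronger bound for the optimal error)*** *For every $K\ge2$ and $l\ge0$,*

$$P_e(l,\infty)-e_B\le2\Big(1-\frac{\gamma^2}{2K}\Big)^l\le2\exp\Big\{\frac{-l\gamma^2}{2K}\Big\}.$$

*Proof.* It suffices to exhibit one procedure that satisfies the bound. Let $\mathcal L_i$ be the list of observations with label $i$. Each label $i$ selects the component $d(i)$ that maximises $\prod_{\mathbf x\in\mathcal L_i}f_j(\mathbf x)$ over $j$, with ties going to the component presented first. Every selected component receives one of the labels that selected it. This assignment is completed arbitrarily to a permutation.

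Let $W$ be the number of labels with $d(i)\ne i$. A component can be mislabelled only if it equals $i$ or $d(i)$ for such a label. Mislabelling component $j$ increases the error by at most $\frac1K\int_{\{b=j\}}f_j\le\frac1K$. The excess error is therefore at most $2E[W]/K$.

Fix $0\le n\le l$ and put $v_j=\frac1K\prod_{a=1}^nf_j(\mathbf x_a)$, $S=\sum_jv_j$ and $M=\max_jv_j$. All labels use the same selection rule, so

$$\frac1K\sum_{i=1}^KP\big(d(i)\ne i\;\big|\;|\mathcal L_i|=n\big)=\int(S-M)\,d\mathbf x_1\cdots d\mathbf x_n.\tag{5}$$

Moreover,

$$(S-M)^2\le S^2-SM\le S^2-\sum_jv_j^2=G(v)^2.$$

Applying Lemma 1 to each of the $n$ variables in turn bounds (5) by

$$(1-\gamma^2)^{n/2}\,G(1/K,\dots,1/K)\le(1-\gamma^2/2)^n.$$

Finally, every $|\mathcal L_i|$ is binomial with parameters $l$ and $1/K$. Averaging over $n$ gives

$$\frac{E[W]}K\le\Big(1-\frac1K+\frac1K\Big(1-\frac{\gamma^2}2\Big)\Big)^l=\Big(1-\frac{\gamma^2}{2K}\Big)^l.\qquad\square$$

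## 5 Remarks on the proofs and their scope

### 5.1 What has been simplified?

The proof in [1] uses Voting, the theorem of Chen and Li, the decomposition of the error over permutations, and the optimality of $\mathrm{PC}_{\mathrm{SSL}}$. Section 4.1 uses none of them. The only property of $\hat\pi$ that it needs is $L(\hat\pi)\ge L(\mathrm{id})$.

The shorter argument also gives a better rate. The exponent in Corollary 1 is $2K^2$ times the original one. For $K=2$, the first bound in (2) is $\rho_{12}^{\,l}$, which has the exponent found in [2].

### 5.2 Which procedure do the bounds concern?

Theorem 2 of [1] shows that $\mathrm{PC}_{\mathrm{SSL}}$ maximises the probability of recovering the whole permutation. The proof of Theorem 7 there uses it to compare classification errors, which is a different loss. Our Theorem 1 avoids this step. It holds whether the "optimal" error is read as that of $\mathrm{PC}_{\mathrm{SSL}}$ or as the infimum over all procedures.

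Our Theorem 2 concerns the infimum and the explicit procedure in its proof. We do not claim that stronger inequality for $\mathrm{PC}_{\mathrm{SSL}}$. The combinatorial formulae and the Gaussian lower bound of [1] are separate results, which we neither use nor reprove.

## 6 Summary

A wrong permutation misplaces at least two classes. Each labelled example therefore multiplies its Bhattacharyya bound by at most $1-K\lambda^2$, and summing over permutations proves the multi-class error bound of [1] with its original constants. A separate contraction argument shows that the optimal error obeys the same bound with $K\lambda$ in place of $\lambda$.
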